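# Limits to the power of tests for variance components when error distributions differ between treatments

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the one-way random effects model, the between-treatment $U$-statistic of Nobre, Singer and Silvapulle has null expectation zero even if each treatment has its own error distribution. We determine how much power is available to any test that keeps its level in this generality, subject to a bound on fourth moments. The number of treatments grows, the numbers of replicates are bounded, and power is evaluated under i.i.d. effects and i.i.d. errors.

(i) Suppose that the errors have a density component bounded below on some interval and that the effects are bounded by a small constant. Then the power can tend to one if and only if the variances of the best predictors of the effects, each computed with one replicate removed, have a divergent sum.

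(ii) Suppose that the errors have finite standardized Fisher information $\mathcal I$. For balanced designs and local alternatives of fixed shape with finite fourth moment, the largest possible efficiency relative to the $U$-test is $2\mathcal I-1$. It is attained without knowledge of the error distribution.

(iii) For normal errors, sparse two-point effects and $m$ replicates per treatment, the detection boundary is the Ingster–Donoho–Jin boundary for $m-1$ replicates.

## 1. Introduction

Let the observations follow the model

$$Y_{ij}=\mu+b_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n_i,\tag{1.1}$$

where the effects $b_i$ have law $G$, the errors $e_{ij}$ have law $F$, and all are independent and centered, with variances $\sigma_b^2$ and $\sigma_e^2>0$. Throughout, $2\le n_i\le M$ for a fixed $M$, $n=\sum_i n_i$, and limits are taken as $k\to\infty$.

To test $\sigma_b^2=0$ without assuming normality, Nobre, Singer and Silvapulle [11] use

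$$B_n=\sum_{i<i'}\frac{n_in_{i'}}{n(n-1)}\{2U_{ii'}-U_i-U_{i'}\}.$$

Here $U_i$ is the sample variance under treatment $i$, and $U_{ii'}$ is the average of $(Y_{ij}-Y_{i'j'})^2/2$. Under fourth moment conditions and the local alternatives $\sigma_b^2=\delta^2/\sqrt n$, their standardized statistic is asymptotically normal with unit variance. Its asymptotic mean is the limit of

$$\gamma_k^U=\frac{\sigma_b^2}{\sigma_e^2}\,n\Big\{2\sum_i\frac{n_i}{n_i-1}\Big\}^{-1/2}.\tag{1.2}$$

The statistic $B_n$ has a property that reaches beyond (1.1). If the treatments give independent samples from arbitrary laws with finite variances and means $\mu_i$, then

$$\mathbb E[2U_{ii'}-U_i-U_{i'}]=(\mu_i-\mu_{i'})^2.$$

Differences in spread or shape are therefore not counted as treatment effects. Tests based on ranks or likelihood scores can be more powerful than the $U$-test [4], but they rely on a common error law and lack this property.

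We ask how far the $U$-test can be improved by tests that remain valid under treatment-specific error laws, and we give matching upper and lower bounds in three settings. In each setting, the bound is reached by letting one replicate enter linearly while the other replicates predict the effect. The main task is to show that no other use of the data does better.

Section 2 states the results. Section 3 applies them to particular error laws, and Section 4 discusses related work. The proofs of the theorems are in the Appendices.

## 2. Testing for variance components under treatment-specific errors

Fix $\alpha\in(0,1/2)$, the law $F$, and a finite constant $K>\mathbb E[e_{ij}^4]$. Let $\mathcal N_K$ be the set of distributions under which the $Y_{ij}$ are independent and

$$Y_{ij}\sim F_i,\qquad\int y\,dF_i=\mu_0,\qquad\int(y-\mu_0)^4\,dF_i\le K,\tag{2.1}$$

for some real $\mu_0$ and some laws $F_1,\dots,F_k$. This is our null hypothesis. As in other nonparametric problems about means, some restriction on the tails is needed [3].

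The alternative is (1.1), where $G$ may depend on $k$. The *power envelope* is

$$\pi_k=\sup\Big\{\mathbb E_{(1.1)}[\phi]:\ 0\le\phi\le1,\ \sup_{Q\in\mathcal N_K}\mathbb E_Q[\phi]\le\alpha\Big\}.$$

Upper bounds on $\pi_k$ thus apply even to tests designed with knowledge of $\mu$, $F$ and $G$. Since $\mathcal N_K$ is invariant under translations, $\pi_k$ does not depend on $\mu$.

Define

$$\Delta_d=\operatorname{Var}\big[\mathbb E(b\mid b+e_1,\dots,b+e_d)\big],\qquad\Lambda_k=\sum_{i=1}^k\Delta_{n_i-1}.$$

Thus $\Delta_d$ is the variance of the best predictor of an effect from $d$ replicates. The first result holds for every $k$.

**Theorem 2.1.** *(a) If $|b_i|\le B$ and $\Lambda_k>0$, then*

$$\pi_k\ge1-\frac{28B^2+8\sqrt K/\alpha}{\Lambda_k}.\tag{2.2}$$

*(b) Suppose that, on some interval, $F$ is at least a positive multiple of Lebesgue measure. There are constants $t_0,C>0$, depending only on $F$, $K$ and $M$, such that for every centered law $G$ on $[-t_0,t_0]$,*

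$$\pi_k\le\min\Big\{\alpha+\tfrac12\big(e^{C\Lambda_k}-1\big)^{1/2},\ 1-(1-\alpha)^2e^{-C\Lambda_k}\Big\}.\tag{2.3}$$

*Hence, along any sequence of such laws, $\pi_k\to1$ if and only if $\Lambda_k\to\infty$, and $\pi_k\to\alpha$ if $\Lambda_k\to0$.*

For the local alternatives of [11], the envelope can be found exactly. Suppose that $F$ has an absolutely continuous density $f$ whose score $s=-f'/f$ satisfies $I=\mathbb E[s^2(e)]<\infty$. Put

$$\mathcal I=\sigma_e^2I,\qquad N=\sum_i\binom{n_i}2,\qquad\gamma_k=\frac{\sigma_b^2}{\sigma_e^2}\sqrt N.$$

We first describe the test that attains it. By Bickel [5], Lemma 4.1, there is an estimator $\hat s$ of the score, based on an i.i.d. sample, whose $L^2$ error under the sampled law tends to zero in probability whenever that law has finite Fisher information. Set aside $\lceil k^{1/3}\rceil$ pilot treatments. From their first replicates compute $\hat s$, the sample mean $\hat\mu$ and the sample variance $\hat\sigma^2$. Let $\hat g$ be the function

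$$y\mapsto\hat\sigma^2\hat s(y)-(y-\hat\mu)/2,$$

clipped to $[-\log k,\log k]$.

On the remaining treatments, let $\bar Y$ and $\bar g$ be the weighted means of the $Y_{ij}$ and of the $\hat g(Y_{ij})$, giving weight $n_i-1$ to each observation under treatment $i$. Using these treatments only, set

$$\hat h_i=\sum_{j\ne l}(Y_{ij}-\bar Y)\{\hat g(Y_{il})-\bar g\},\qquad T_k=\frac{\sum_i\hat h_i}{\big(\sum_i\hat h_i^2+k^{9/10}\big)^{1/2}}.\tag{2.4}$$

Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.2.** *Assume that $I<\infty$, that $\sigma_b^2=\delta^2/\sqrt n$ with $\delta>0$, and that $b_i/\sigma_b$ has a fixed law with finite fourth moment. Then*

$$\pi_k=\Phi\big(\gamma_k\sqrt{2\mathcal I-1}-z_\alpha\big)+o(1).\tag{2.5}$$

*The test that rejects when $T_k>z_\alpha$ has this asymptotic power, and*

$$\limsup_{k\to\infty}\ \sup_{Q\in\mathcal N_K}Q(T_k>z_\alpha)\le\alpha.\tag{2.6}$$

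To interpret the constant, take $\sigma_e=1$ and write $s(x)=x+s_\perp(x)$. The kernel $s(x)s(y)$, which is appropriate for a common error law, has squared norm $\mathcal I^2$. Its component $s_\perp(x)s_\perp(y)$ has squared norm $(\mathcal I-1)^2$, and it can be imitated by changes of shape that leave all means equal. The difference of the two squared norms is $2\mathcal I-1$.

Finally, consider effects that are rare and large. Let

$$b_i=\tau(\xi_i-\varepsilon),\qquad\xi_i\sim\text{Bernoulli}(\varepsilon),\qquad\varepsilon=k^{-\beta},\qquad\tau=\sqrt{2r\log k},\tag{2.7}$$

with $1/2<\beta<1$ and $r>0$, and put

$$r^*(\beta)=\begin{cases}\beta-\frac12,&\beta<3/4,\\[2pt](1-\sqrt{1-\beta})^2,&\beta\ge3/4.\end{cases}$$

If there are $m$ replicates per treatment and the errors are known to be standard normal, the detection boundary is $mr=r^*(\beta)$ [8, 10]. Validity on $\mathcal N_K$ costs exactly one replicate.

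**Theorem 2.3.** *Let $F$ be standard normal, $K>3$ and $n_i=m$ for all $i$. Under (2.7),*

$$\pi_k\longrightarrow\begin{cases}\alpha,&(m-1)r<r^*(\beta),\\1,&(m-1)r>r^*(\beta).\end{cases}\tag{2.8}$$

## 3. Examples

### 3.1. Efficiency of the $U$-test

Under the conditions of Theorem 2.2, the ratio of the squared shifts in (2.5) and (1.2) is

$$(2\mathcal I-1)\times\frac1{n^2}\Big\{\sum_in_i(n_i-1)\Big\}\Big\{\sum_i\frac{n_i}{n_i-1}\Big\}.\tag{3.1}$$

Both factors are at least one, by the Cauchy–Schwarz inequality. The first equals one only for normal errors, and the second only for balanced designs. In a balanced design, the largest attainable Pitman efficiency relative to the $U$-test is therefore $2\mathcal I-1$.

Table 1 gives some values, including those for the two symmetric $t$ error laws simulated in [11]. The last column evaluates the factor $\mathcal I^2$, which applies when the errors are known to share a sufficiently smooth density [4].

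TABLE 1. *Largest efficiency relative to the $U$-test in balanced designs*

| Error law | $\mathcal I$ | $2\mathcal I-1$ | $\mathcal I^2$ |
|---|---|---|---|
| Normal | 1 | 1 | 1 |
| $t_5$ | 1.25 | 1.50 | 1.56 |
| $t_{4.1}$ | 1.40 | 1.80 | 1.97 |
| Laplace | 2 | 3 | 4 |
| Centered gamma, shape 3 | 3 | 5 | 9 |

The standardization in [11] presupposes a common error variance, but this does not affect the comparison. If $\hat g$ in (2.4) is replaced by the clipped function $y-\hat\mu$, Appendix B gives (2.6) and the shift $\gamma_k$. In balanced designs, $\gamma_k=\gamma_k^U$.

### 3.2. Errors with a discontinuous density

Suppose that $F$ has a density $f$ of finite total variation $V$, with a jump of size $J\ne0$ at some point $x_0$. Uniform and centered exponential errors are examples. Let $b/\sigma_b$ have a fixed law on $[-c,c]$, and let $\sigma_b\to0$. Then

$$\pi_k\to1\quad\text{if and only if}\quad n^{2/3}\sigma_b^2\to\infty.\tag{3.2}$$

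So the rate $\sigma_b^2\asymp n^{-1/2}$ of the $U$-test can be improved to $n^{-2/3}$, and no further.

To prove this, note that $f$ is bounded below on one side of $x_0$, so Theorem 2.1 applies. It suffices to show that $\Delta_d\asymp\sigma_b^3$ for each fixed $d\ge1$.

The best predictor $g$ is bounded by $c\sigma_b$, and $\|f(\cdot-t)-f\|_1\le V|t|$. Since $\mathbb E[b]=0$,

$$\Delta_d=\mathbb E\big[b\{g(b+e_1,\dots,b+e_d)-g(e_1,\dots,e_d)\}\big]\le cdV\sigma_b^3.$$

In the other direction, every event $A$ determined by the $d$ replicates satisfies

$$\Delta_d\,\mathbb P(A)\ge(\mathbb E[g1_A])^2=(\mathbb E[b1_A])^2.\tag{3.3}$$

For $A=\{|b+e_1-x_0|\le c\sigma_b\}$ we have, uniformly in $b$,

$$\mathbb P(A\mid b)=(c\sigma_b-b)f(x_0+)+(c\sigma_b+b)f(x_0-)+o(\sigma_b).$$

Hence $\mathbb E[b1_A]=-\{J+o(1)\}\sigma_b^2$ and $\mathbb P(A)=O(\sigma_b)$. The lower bound follows from (3.3).

## 4. Discussion and conclusion

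In a balanced design with normal errors, the $U$-test cannot be improved against the local alternatives of Theorem 2.2. It can be improved by an explicit constant factor for other regular errors, and in rate for errors with jumps.

Akritas and Papadatos [1] study quadratic ANOVA statistics with many treatments and unequal variances. Bennala, Hallin and Paindaveine [4] develop locally optimal tests for random effects with few replicates and a common error density. These are the closest predecessors of Theorem 2.2 known to us. Theorem 2.2 gives an envelope over all tests, for a null hypothesis under which the entire error law may vary.

The boundary $r^*$ is due to Ingster [10] and Donoho and Jin [8], and Cai and Wu [6] treat general sparse mixtures through the Hellinger distance. The calculations of exponents in Appendix C follow this literature. The additional ingredient is a null mixture that cancels the term involving all $m$ replicates. Sparse detection with unknown errors has been studied under symmetry [2], by Studentization with growing replication [7], and by ranks [12]. These settings differ from (2.1) with bounded replication.

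Regressing one replicate on the others recovers the best predictor based on those others. This fact underlies the empirical Bayes estimator of Ignatiadis, Saha, Sun and Muralidharan [9], which also allows unit-specific error laws. We borrow the idea for (2.2). The converse (2.3) shows that, under its assumptions, no test detects alternatives of smaller order.

The results have some limits. The tests used for (2.2) and (2.8) depend on the alternative, and we prove adaptation only in Theorem 2.2. We do not claim (2.3) for unbounded effects or singular error laws. Designs with growing $n_i$ are not covered.

## Appendix A: Proof of (2.2) and (2.3)

Take $\mu=0$ in the alternative.

*Proof of (2.2).* Let $g_i$ be the function $\mathbb E(b_i\mid Y_{i2},\dots,Y_{in_i})$, computed under the alternative and chosen to be bounded by $B$ everywhere. With $g_\cdot=k^{-1}\sum_i g_i$, put

$$W=\sum_i(g_i-g_\cdot)^2,\qquad Z=\sum_i(g_i-g_\cdot)Y_{i1},$$

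and reject when $Z>(\sqrt K\,W/\alpha)^{1/2}$.

Condition on all $Y_{ij}$ with $j\ge2$. Under (2.1), $Z$ has conditional mean zero and conditional variance at most $\sqrt K\,W$. By Chebyshev's inequality the test has level $\alpha$.

Under the alternative, $Z$ has conditional mean $W$ and conditional variance at most $(\sigma_e^2+B^2)W$. Moreover,

$$\mathbb E\sum_ig_i^2=\Lambda_k,\qquad\operatorname{Var}\sum_ig_i^2\le B^2\Lambda_k,\qquad\mathbb E[kg_\cdot^2]=\Lambda_k/k\le B^2.$$

It follows that

$$\mathbb P(W<\Lambda_k/2)\le\mathbb P\Big(\sum_ig_i^2<\tfrac34\Lambda_k\Big)+\mathbb P\big(kg_\cdot^2>\tfrac14\Lambda_k\big)\le20B^2/\Lambda_k.$$

We may assume $\Lambda_k\ge8\sqrt K/\alpha$, since (2.2) is trivial otherwise. On $\{W\ge\Lambda_k/2\}$ the critical value is then at most $W/2$, so the conditional probability of acceptance is at most $8(\sigma_e^2+B^2)/\Lambda_k$. Adding the two bounds and using $\sigma_e^2\le\sqrt K$ gives (2.2). □

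For the converse, let $F_t$ be the law of $t+e$. Suppose that a finite measure $\nu$ with bounded support and a bounded function $v$ satisfy

$$F_t\ge\nu\ \text{ for all small }|t|,\qquad\int v\,d\nu=0,\qquad\int yv(y)\,d\nu(y)=1.\tag{A.1}$$

Define

$$d\tilde F_t=dF_t-t\,v\,d\nu.\tag{A.2}$$

This measure has total mass one and mean zero. Its fourth moment tends to $\mathbb E[e^4]<K$ as $t\to0$. Choose $t_0>0$ such that $t_0\|v\|_\infty\le1$ and such that, for $|t|\le t_0$, we have $F_t\ge\nu$ and $\int y^4\,d\tilde F_t\le K$. For these $t$ we have $0\le\tilde F_t\le2F_t$.

For a centered $b$ with $|b|\le t_0$, put

$$P_m=\mathbb E[F_b^{\otimes m}],\qquad Q_m=\mathbb E[\tilde F_b^{\otimes m}],\qquad D_m=\frac{dQ_m}{dP_m}-1.$$

The alternative is $\mathbf P=\bigotimes_iP_{n_i}$. The law $\mathbf Q=\bigotimes_iQ_{n_i}$ is a mixture of members of $\mathcal N_K$, so every test of level $\alpha$ satisfies $\mathbb E_{\mathbf Q}[\phi]\le\alpha$.

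**Lemma A.1.** *For $2\le m\le M$ we have $\int D_m^2\,dP_m\le C\Delta_{m-1}$, where $C$ does not depend on the law of $b$.*

*Proof.* Write $Y_j=b+e_j$. Let $S\subseteq\{1,\dots,m\}$ have $\ell\ge1$ elements. By (A.1), $\nu^{\otimes S}\otimes P_{m-\ell}\le P_m$, where $P_{m-\ell}$ acts on the coordinates outside $S$. Let $\varrho_S\in[0,1]$ be the density of the smaller measure with respect to $P_m$. Expanding the product of the measures (A.2) gives

$$D_m=\sum_{S\ne\emptyset}(-1)^{|S|}D_S,\qquad D_S=\varrho_S\prod_{j\in S}v(Y_j)\ \mathbb E\big(b^{|S|}\mid Y_j,\ j\notin S\big).\tag{A.3}$$

Since $\varrho_S^2\le\varrho_S$,

$$\int D_S^2\,dP_m\le\Big(\int v^2\,d\nu\Big)^{\ell}\ \mathbb E\Big[\mathbb E(b^\ell\mid Y_1,\dots,Y_{m-\ell})^2\Big].\tag{A.4}$$

All these conditional moments are controlled by the single predictor $g=\mathbb E(b\mid Y_1,\dots,Y_{m-1})$. Indeed, let $\Pi=Y_{m-\ell+1}\cdots Y_{m-1}$, with $\Pi=1$ if $\ell=1$. Given $b,Y_1,\dots,Y_{m-\ell}$, this product has mean $b^{\ell-1}$ and second moment $(\sigma_e^2+b^2)^{\ell-1}$. Therefore

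$$\mathbb E(b^\ell\mid Y_1,\dots,Y_{m-\ell})=\mathbb E(b\Pi\mid Y_1,\dots,Y_{m-\ell})=\mathbb E(g\Pi\mid Y_1,\dots,Y_{m-\ell}).$$

By the conditional Cauchy–Schwarz inequality, the expectation on the right of (A.4) is at most $(\sigma_e^2+t_0^2)^{\ell-1}\Delta_{m-1}$. The triangle inequality in (A.3) finishes the proof. □

*Proof of (2.3).* Suppose that $F$ is at least $c$ times Lebesgue measure on $(a-2h,a+2h)$. Let $\nu$ be $c$ times Lebesgue measure on $(a-h,a+h)$, and let $v(y)=(y-a)/\int(x-a)^2\,d\nu(x)$ on that interval and zero elsewhere. Then (A.1) holds.

By Lemma A.1, $L=d\mathbf Q/d\mathbf P$ satisfies

$$\mathbb E_{\mathbf P}[L^2]\le\prod_i(1+C\Delta_{n_i-1})\le e^{C\Lambda_k}.$$

For a test $\phi$ of level $\alpha$, the two bounds in (2.3) now follow from

$$\mathbb E_{\mathbf P}[\phi]\le\alpha+\tfrac12\mathbb E_{\mathbf P}|L-1|$$

and

$$(1-\alpha)^2\le\big(\mathbb E_{\mathbf P}[L(1-\phi)]\big)^2\le\mathbb E_{\mathbf P}[L^2]\ \mathbb E_{\mathbf P}[1-\phi].\qquad\square$$

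## Appendix B: Proof of (2.5) and (2.6)

Write $\sigma=\sigma_b$ and $b=\sigma\zeta$. The sequence $\gamma_k$ is bounded away from zero and infinity. By passing to subsequences we may assume that $\gamma_k\to\gamma$.

We use the following standard consequences of $I<\infty$. The density $f$ is bounded and continuous, $\mathbb E[s(e)]=0$, and $\mathbb E[e\,s(e)]=1$. On $\mathbb R^d$, the functions $R_t(y)=\prod_jf(y_j-t)^{1/2}$ are differentiable in quadratic mean ([13], Chapter 7):

$$R_t=R_0+t\dot R+\rho_t,\qquad\dot R=\tfrac12R_0\sum_js(y_j),\qquad\|\rho_t\|\le|t|\,\omega(t).\tag{B.1}$$

Here $\|\cdot\|$ is the Lebesgue $L^2$ norm, $\omega$ is bounded, and $\omega(t)\to0$ as $t\to0$. The density of $P_d$ is $p_d=\mathbb E[R_b^2]$.

**The upper bound.** By translating, and rescaling the data and $K$, we may take $\mu=0$ and $\sigma_e=1$. Let $\psi$ be bounded, have compact support inside the open set $\{f>0\}$, and satisfy

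$$\mathbb E[\psi(e)]=0,\qquad\mathbb E[e\,\psi(e)]=1.$$

Such functions approximate the identity function arbitrarily well in $L^2(F)$, because a dense subspace meets a closed affine subspace of finite codimension in a dense subset of it.

Let $\nu$ be a small multiple of Lebesgue measure on the support of $\psi$, and write $\nu(y)$ for its density. Define $v=\psi f/\nu$ on that support and $v=0$ elsewhere. Then (A.1) holds. Let $t_0$ be as in Appendix A.

Since $k\sigma^4$ is bounded and $\mathbb E[\zeta^4]<\infty$, we have $k\,\mathbb P(|b|>t_0/2)\to0$. Replacing $b$ by $b1\{|b|\le t_0/2\}$ therefore changes $\pi_k$ by $o(1)$, and recentering does not change it. For the upper bound we may thus assume

$$\mathbb E[b]=0,\qquad|b|\le t_0,\qquad|b|/\sigma\le|\zeta|+1,\qquad b/\sigma\to\zeta\ \text{ a.s.}\tag{B.2}$$

**Lemma B.1.** *Under (B.2), with the convention $0/0=0$, the following limits hold in $L^2(\mathbb R^d)$:*

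$$\frac{\mathbb E[bR_b^2]}{\sigma^2\sqrt{p_d}}\to2\dot R,\qquad\frac{\mathbb E[b^2R_b^2]}{\sigma^2\sqrt{p_d}}\to R_0.$$

*For $d=0$, the second limit means $\mathbb E[b^2]/\sigma^2\to1$.*

*Proof.* Put $\bar R=\mathbb E[R_b]$, so that $\bar R\le\sqrt{p_d}$, and put $\tilde\rho_b=\rho_b-\mathbb E[\rho_b]$. Since $\mathbb E[b]=0$,

$$\mathbb E[bR_b^2]=\mathbb E[b(R_b-\bar R)(R_b+\bar R)]=\dot R\,\mathbb E[b^2(R_b+\bar R)]+\mathbb E[b\tilde\rho_b(R_b+\bar R)].$$

By the Cauchy–Schwarz inequality, the last term divided by $\sqrt{p_d}$ has squared norm at most

$$4\,\mathbb E\big[b^2\|\tilde\rho_b\|^2\big]\le8\,\mathbb E[b^4\omega^2(b)]+8\,\mathbb E[b^2]\,\mathbb E[b^2\omega^2(b)]=o(\sigma^4).$$

The factor $\mathbb E[b^2(R_b+\bar R)]/(\sigma^2\sqrt{p_d})$ is at most $2(\mathbb E[b^4])^{1/2}/\sigma^2$, which is bounded. It tends to $2$ wherever $R_0>0$, and $\dot R$ vanishes elsewhere. Dominated convergence gives the first limit.

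For the second, write

$$\mathbb E[b^2R_b^2]=R_0\,\mathbb E[b^2R_b]+\mathbb E[b^2R_b(R_b-R_0)].$$

The factor $\mathbb E[b^2R_b]/(\sigma^2\sqrt{p_d})$ is bounded and tends to $1$ wherever $R_0>0$. The last term divided by $\sqrt{p_d}$ has squared norm at most $\mathbb E[b^4\|R_b-R_0\|^2]=o(\sigma^4)$. □

**Lemma B.2.** *Let $H(x,y)=\psi(x)s(y)+s(x)\psi(y)-\psi(x)\psi(y)$. Under (B.2),*

$$\sigma^{-2}D_m\sqrt{p_m}\to-R_0\sum_{j<l}H(y_j,y_l)\quad\text{in }L^2(\mathbb R^m).$$

*Proof.* By (A.4), the terms of (A.3) with $|S|\ge3$ have squared $L^2(P_m)$ norm $O(\mathbb E[b^6])$. This is $o(\sigma^4)$ by (B.2) and dominated convergence.

For $\ell=|S|\in\{1,2\}$,

$$D_S\sqrt{p_m}=\sqrt{\varrho_S}\ \prod_{j\in S}v(y_j)\sqrt{\nu(y_j)}\ \cdot\frac{\mathbb E[b^\ell R_b^2]}{\sqrt{p_{m-\ell}}},$$

where the last factor is a function of the coordinates outside $S$. Lemma B.1 applies to that factor. Also $0\le\varrho_S\le1$, and $\varrho_S\to\prod_{j\in S}\nu(y_j)/f(y_j)$ wherever $\prod_{j\le m}f(y_j)>0$.

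Hence $\sigma^{-2}D_S\sqrt{p_m}$ converges in $L^2$ to $R_0\,\psi(y_j)\sum_{l\ne j}s(y_l)$ if $S=\{j\}$, and to $R_0\,\psi(y_j)\psi(y_l)$ if $S=\{j,l\}$. Summing with the signs in (A.3) proves the lemma. □

Let $D^{(i)}$ denote $D_{n_i}$ evaluated at the observations of treatment $i$. Under $\mathbf P$ these variables are independent and centered. The kernel $H$ is degenerate under $F$, so Lemma B.2 yields

$$\sum_i\mathbb E_{\mathbf P}\big[(D^{(i)})^2\big]\to\kappa^2:=\gamma^2\,\mathbb E[H^2(e_1,e_2)].$$

Lindeberg's condition also holds. Indeed, for $\eta>0$, Lemma B.2 gives

$$\sigma^{-4}\int_{|D_m|>\eta}D_m^2\,dP_m=\int_{|D_m|>\eta}\Big\{\sum_{j<l}H(y_j,y_l)\Big\}^2dF^{\otimes m}+o(1).$$

The right side tends to zero, because $P_m(|D_m|>\eta)\to0$ and $P_m\to F^{\otimes m}$ in total variation.

It follows that $\sum_iD^{(i)}$ is asymptotically normal with mean zero and variance $\kappa^2$, while $\sum_i(D^{(i)})^2\to\kappa^2$ and $\max_i|D^{(i)}|\to0$ in probability. Thus $\log(d\mathbf Q/d\mathbf P)$ is asymptotically normal under $\mathbf P$, with mean $-\kappa^2/2$ and variance $\kappa^2$. By Le Cam's first and third lemmas ([13], Chapter 6), the same holds under $\mathbf Q$ with mean $+\kappa^2/2$. The Neyman–Pearson lemma now gives

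$$\limsup_k\pi_k\le\Phi(\kappa-z_\alpha).$$

As $\psi$ tends to the identity function in $L^2(F)$,

$$\mathbb E[H^2]\to\mathbb E\big[\{e_1s(e_2)+s(e_1)e_2-e_1e_2\}^2\big]=(2I+2)-4+1=2I-1.$$

This proves the upper bound in (2.5).

**The level of $T_k$.** We return to the original location, scale and untruncated effects. The pilot treatments are independent of the others. We condition on them and treat $\hat g$ as an arbitrary deterministic function $g_k$ with $|g_k|\le\log k$. Sums below omit the pilot treatments, which changes $N$ by a factor $1+o(1)$.

Consider either the local alternatives or any sequence of laws in $\mathcal N_K$. Put

$$x_{ij}=Y_{ij}-\mathbb E[Y_{ij}],\qquad w_{ij}=g_k(Y_{ij})-\mathbb E[\bar g],\qquad h_i=\sum_{j\ne l}x_{ij}w_{il}.$$

The corresponding weighted means satisfy $\bar x=O_{\mathbb P}(k^{-1/2})$ and $\bar w=O_{\mathbb P}(k^{-1/2}\log k)$. We have

$$\hat h_i-h_i=-(n_i-1)\Big(\bar w\sum_jx_{ij}+\bar x\sum_jw_{ij}\Big)+n_i(n_i-1)\bar x\bar w,$$

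and therefore

$$\sum_i(\hat h_i-h_i)=-\bar x\bar w\sum_in_i(n_i-1)=O_{\mathbb P}(\log k),\qquad\sum_i(\hat h_i-h_i)^2=O_{\mathbb P}(\log^2k).$$

The $h_i$ are independent, and $\mathbb E[h_i^4]=O(\log^4k)$ uniformly in $i$. With $V_k=\sum_i\mathbb E[h_i^2]$, it follows that $\sum_ih_i^2=V_k+O_{\mathbb P}(k^{1/2}\log^2k)$. Hence

$$T_k=\frac{\sum_ih_i}{(V_k+k^{9/10})^{1/2}}\{1+o_{\mathbb P}(1)\}+o_{\mathbb P}(1).\tag{B.3}$$

Under (2.1), $\mathbb E[h_i]=0$, because $x_{ij}$ is centered and independent of $w_{il}$ for $l\ne j$. Along subsequences with $V_k<k^{4/5}$, we get $T_k\to0$ in probability. Along subsequences with $V_k\ge k^{4/5}$, Lyapunov's theorem shows that $V_k^{-1/2}\sum_ih_i$ is asymptotically standard normal. Since $z_\alpha>0$, the upper limit of the rejection probability is at most $\alpha$ in both cases. The sequences of null laws and of functions $g_k$ were arbitrary, so (2.6) follows.

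**The power of $T_k$.** Regard all functions as functions of $x=y-\mu$. By (B.1),

$$\|\sqrt{p_d}-R_0\|^2\le\mathbb E\|R_b-R_0\|^2=O(\sigma^2)=O(k^{-1/2}).\tag{B.4}$$

The pilot sample has size $\lceil k^{1/3}\rceil$, so its law is within $o(1)$ in total variation of that of a sample from $F$. Consequently $\hat g$ converges in $L^2(F)$, in probability, to

$$g_*(x)=\sigma_e^2s(x)-x/2.$$

It therefore suffices to treat deterministic $g_k\to g_*$ in $L^2(F)$ with $|g_k|\le\log k$.

For $d=1$, the identity $R_t^2-R_0^2=2R_0(R_t-R_0)+(R_t-R_0)^2$ and (B.1) give

$$\int g_k\,d(F_t-F)=t\int g_ks\,dF+O\big(|t|\,\omega(t)+t^2\log k\big).$$

Hence $\mathbb E[\bar g]\to\mathbb E[g_*(e)]=0$, and

$$\sum_i\mathbb E[h_i]=\sum_in_i(n_i-1)\,\mathbb E[b\,g_k(b+e)]=2N\sigma^2\big\{\mathbb E[g_*(e)s(e)]+o(1)\big\}.$$

Next, $|h_i|\le C\log k\sum_j|x_{ij}|$. By the Cauchy–Schwarz inequality and (B.4),

$$\int x_j^2(\sqrt{p_m}-R_0)^2\le\Big\{\int x_j^4(p_m+R_0^2)\Big\}^{1/2}\|\sqrt{p_m}-R_0\|=O(\sigma).$$

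Since $\sigma\log^2k\to0$, the $L^2$ norms of $h_i$ under $P_{n_i}$ and under $F^{\otimes n_i}$ differ by $o(1)$. Thus

$$V_k/N\to\mathbb E\big[\{e_1g_*(e_2)+e_2g_*(e_1)\}^2\big]=\sigma_e^4(2\mathcal I-1).$$

Also $2\,\mathbb E[g_*(e)s(e)]=2\mathcal I-1$ and $\max_i|\mathbb E[h_i]|\to0$. By (B.3) and Lyapunov's theorem, $T_k$ is asymptotically normal with mean $\gamma\sqrt{2\mathcal I-1}$ and variance one. The same calculation with $g_*(x)=x$ gives the mean $\gamma$ used in Section 3.1.

Finally, let $\alpha'<\alpha$. By (2.6), the test $\{T_k>z_{\alpha'}\}$ has level $\alpha$ on $\mathcal N_K$ for all large $k$. Letting $\alpha'\uparrow\alpha$ gives the lower bound in (2.5). □

## Appendix C: Proof of (2.8)

Take $\mu=\tau\varepsilon$, so that $Y_{ij}=\tau\xi_i+e_{ij}$, and put $x=(m-1)r$.

**The case $x<r^*(\beta)$.** Let $a=e^{-\tau}=k^{-o(1)}$ and define

$$d\tilde F(y)=a\,dF_\tau(y)+(1-a)(1-c\operatorname{sign}y)\,dF(y),\qquad c=\frac{a\tau\sqrt{\pi/2}}{1-a}\to0.$$

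For large $k$ this is a probability measure with mean zero, and its fourth moment tends to $3<K$.

Give each treatment, independently, the law $\tilde F$ with probability $\varepsilon'=\varepsilon a^{-m}=k^{-\beta+o(1)}$, and the law $F$ otherwise. For large $k$ the resulting distribution of the data is a mixture of members of $\mathcal N_K$.

For $S\subseteq[m]=\{1,\dots,m\}$, let $L_S=\exp\big(\tau\sum_{j\in S}y_j-|S|\tau^2/2\big)$. With respect to $F^{\otimes m}$, the observations of one treatment have the densities

$$p=1-\varepsilon+\varepsilon L_{[m]},\qquad q=1-\varepsilon'+\varepsilon'\prod_{j=1}^m\big\{aL_{\{j\}}+(1-a)(1-c\operatorname{sign}y_j)\big\}$$

under the alternative and under the null mixture, respectively. Since $\varepsilon'a^m=\varepsilon$, the terms in $L_{[m]}$ cancel in $q-p$, leaving

$$|q-p|\le2^{m+1}\varepsilon'\sum_{S\ne[m]}L_S.$$

For large $k$ we have $p\ge1/2$. So, for every $\theta\in(0,1]$,

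$$(\sqrt q-\sqrt p)^2\le\min\{|q-p|,\,2|q-p|^2\}\le2|q-p|^{1+\theta}.$$

As $\int L_S^{1+\theta}\,dF^{\otimes m}=k^{\theta(1+\theta)|S|r}$, we obtain

$$k\int(\sqrt q-\sqrt p)^2\,dF^{\otimes m}\le k^{\,1-(1+\theta)\beta+\theta(1+\theta)x+o(1)}.\tag{C.1}$$

The exponent is eventually negative if $x<\{\beta-(1+\theta)^{-1}\}/\theta$. This threshold equals $r^*(\beta)$ for the choice $\theta=1$ when $\beta<3/4$, and for $\theta=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ when $\beta\ge3/4$.

The left side of (C.1) bounds the squared total variation distance between the two laws of the full sample. Hence $\pi_k\to\alpha$.

**The case $x>r^*(\beta)$.** By (2.2) with $B=\tau$, it suffices to show that $k\Delta_{m-1}/\tau^2\to\infty$. Choose $x'\in(r^*(\beta),x)$ and $u>x'$ as specified below, and let

$$A=\Big\{(m-1)^{-1/2}\sum_{j=2}^mY_{1j}>\sqrt{2u\log k}\Big\}.$$

Normal tail estimates give

$$a_0:=\mathbb P(A\mid\xi_1=0)=k^{-u+o(1)},\qquad a_1:=\mathbb P(A\mid\xi_1=1)\ge k^{-(\sqrt u-\sqrt{x'})^2+o(1)}.$$

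In particular, $a_0=o(a_1)$. We have $\mathbb E[b_11_A]=\tau\varepsilon(1-\varepsilon)(a_1-a_0)$ and $\mathbb P(A)\le a_0+\varepsilon a_1$. Thus (3.3) yields

$$k\Delta_{m-1}/\tau^2\ge\{\tfrac12+o(1)\}\min\big\{k\varepsilon^2a_1^2/a_0,\ k\varepsilon a_1\big\}.$$

If $\beta<3/4$, take $x'<1/4$ and $u=4x'$. Up to $o(1)$, the two terms in the minimum have exponents at least $1-2\beta+2x'$ and $1-\beta-x'$. Both are positive.

If $\beta\ge3/4$, take $x'<1$ and $u=1$. The exponents are then at least $2\lambda$ and $\lambda$, where $\lambda=1-\beta-(1-\sqrt{x'})^2>0$.

In both cases the minimum diverges, so $\pi_k\to1$. □
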